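# Reduced basis methods without optimal snapshots – convergence rates for variationally discretized elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study parameter-dependent elliptic optimal control problems with an arbitrary closed convex set of admissible controls, and ask whether the greedy procedure has to solve the high-dimensional control problem at all. In place of optimal snapshots we add the two auxiliary functions of the a posteriori error analysis, which cost two linear solves per step. We assume that the coercive state operator depends smoothly on finitely many parameters, and that control and observation act through an operator with algebraically decaying singular values, as in distributed or Neumann control. For fixed control cost $\alpha$, every algebraic decay rate of the Kolmogorov widths is then retained. Widths of order $\exp(-cn^s)$ give errors of order $\exp(-c'(N\log N)^{s/(1+s)})$ after $N$ steps, and this is sharp for the procedure. For a single parameter and distributed control in $d$ dimensions, $N$ steps reduce the residual by the factor $(C\alpha^{-1/2}N^{-2/d})^N$, with $C$ independent of the admissible set and the initial space.

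## 1 Introduction

Our starting point is the reduced basis method of Ahmad Ali and Hinze [1] for the control constrained problem (1). In contrast to [4], it uses variational discretization [9], so that only the state and the adjoint state are reduced. Each step of its greedy procedure solves the high-dimensional control problem, which is a coupled and nonsmooth system. The error analysis in [1] also uses two much cheaper functions, the solutions $\tilde y$ and $\tilde p$ of the linear equations (5). They appear there only in proofs. We ask what is lost if the reduced space is built from $\tilde y$ and $\tilde p$ alone.

The convergence theory of greedy algorithms [5, 6, 11] does not answer this question. It requires exact snapshots, or snapshots computed to a prescribed accuracy, see also [3]. The estimates of [1] bound the errors of $\tilde y$ and $\tilde p$ only by a multiple of the current reduced basis error, and this multiple is large for small $\alpha$.

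Theorem 5.3 gives an answer for every sequence of parameters, under the assumptions (A1) and (A2) below. Algebraic rates are retained, while exponential rates are slowed down by a definite amount, see Corollary 5.4. For a single parameter, Theorem 5.5 gives global superlinear convergence for every closed convex admissible set. Section 6 shows that these estimates are sharp for distributed control, up to the endpoint of one exponent. We count the linear solves needed to build the space and assume that the reduced problems are solved exactly. The costs of the reduced problems and of the error estimator are not discussed.

Updating a reduced model with the state of the current reduced control is an established idea, see [2]. Kartmann and Volkwein [10] prove convergence of such a method for a single unconstrained parabolic problem. We are not aware of convergence rates in the presence of constraints or parameters. Snapshot-free spaces for linear parametrized equations are constructed by Krylov methods in [12]. Superlinear bounds in terms of singular values are classical for Krylov methods [13, 14], where they rest on linearity. For pointwise bounds, semismooth Newton methods converge locally superlinearly [8], with a coupled system in each step.

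Our use of determinants is motivated by [6, 11, 13]. The scaling of the adjoint state by $\alpha^{-1/2}$ and the use of compactness to control the dependence on $\alpha$ follow [7].

## 2 General setting

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, let $\Omega_0\subseteq\Omega$ be open, and let $\mathcal P\subset\mathbb R^P$ be compact. We write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega_0)$. For $\mu\in\mathcal P$ we consider

$$
(\mathbb P)\qquad \min_{(u,y)\in U_{ad}\times Y}\ \frac12\|y-z\|_0^2+\frac\alpha2\|u\|_U^2 \tag{1}
$$

subject to

$$
a(y,v;\mu)=b(u,v;\mu)+f(v;\mu)\qquad\forall\,v\in Y. \tag{2}
$$

Here $Y$ is a closed subspace of $H^1(\Omega)$ with an equivalent inner product, for instance a finite element space. The set $U_{ad}$ is a non-empty closed convex subset of a real Hilbert space $U$. Moreover, $z\in L^2(\Omega_0)$, $\alpha>0$, and $f(\cdot;\mu)$ is bounded in $Y^*$ uniformly in $\mu$. The forms $a$ and $b$ are bilinear, and there are $\beta,\gamma>0$ with

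$$
a(v,v;\mu)\ge\beta\|v\|_Y^2,\qquad |a(v,w;\mu)|\le\gamma\|v\|_Y\|w\|_Y. \tag{3}
$$

We define $A(\mu)\in\mathcal L(Y)$ by $(A(\mu)v,w)_Y=a(v,w;\mu)$ and assume the following throughout.

**(A1)** There are a Hilbert space $H$ and a compact operator $\iota:Y\to H$ with singular values $s_k(\iota)\le c_\iota k^{-\nu}$, $\nu>0$, such that for all $u\in U$, $v\in Y$ and $\mu\in\mathcal P$

$$
\|v\|_0\le\|\iota v\|_H,\qquad |b(u,v;\mu)|\le\|u\|_U\|\iota v\|_H.
$$

**(A2)** The map $\mu\mapsto A(\mu)$ is of class $C^\infty$ on an open set $\mathcal O\supset\mathcal P$, and (3) holds on $\mathcal O$.

For distributed control, (A1) holds with a multiple of the embedding into $L^2(\Omega)$ and $\nu=1/d$. For Neumann control and $d\ge2$ we take $H=L^2(\Omega)\times L^2(\partial\Omega)$ and $\nu=1/(2d-2)$. Restriction to a subspace does not increase singular values, so $c_\iota$ is independent of the mesh. No regularity of $b$ or $f$ in $\mu$ is required.

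The next condition is used only where it is mentioned. It holds for a symmetric diffusion term combined with bounded convection and reaction terms.

**(A3)** For all $v,w\in Y$ and $\mu\in\mathcal O$,

$$
|a(v,w;\mu)-a(w,v;\mu)|\le c_a\big(\|v\|_Y\|\iota w\|_H+\|\iota v\|_H\|w\|_Y\big).
$$

Unless stated otherwise, constants $C$ depend only on $\mathcal P$ and on the quantities in (3) and (A1)–(A3), including bounds for the derivatives of $A$. In particular, they do not depend on $\alpha$, $U_{ad}$, $z$, $f$ or the reduced spaces. We often omit the argument $\mu$.

The following result is standard, see [1, Theorem 2.1] and [9].

**Theorem 2.1** *Problem $(\mathbb P)$ has a unique solution $(u,y)$. It is characterized by (2) and the existence of $p\in Y$ with*

$$
a(v,p)=(y-z,v)_0\quad\forall\,v\in Y,\qquad b(w-u,p)+\alpha(u,w-u)_U\ge0\quad\forall\,w\in U_{ad}. \tag{4}
$$

## 3 The reduced problem and the enrichment procedure

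For a closed subspace $V\subseteq Y$, the reduced problem $(\mathbb P_V)$ is obtained by replacing $Y$ with $V$ in (1) and (2). The set $U_{ad}$ is kept. Theorem 2.1 applies to $(\mathbb P_V)$ and yields a triple $(u_V,y_V,p_V)$. As in [1], we define $\tilde y_V,\tilde p_V\in Y$ by

$$
a(\tilde y_V,v)=b(u_V,v)+f(v),\qquad a(v,\tilde p_V)=(y_V-z,v)_0\qquad\forall\,v\in Y. \tag{5}
$$

These equations are linear and independent of each other. The residuals

$$
r_y:=b(u_V,\cdot)+f-a(y_V,\cdot),\qquad r_p:=(y_V-z,\cdot)_0-a(\cdot,p_V)
$$

vanish on $V$. We set

$$
\rho(V,\mu):=\big(\|r_y\|_{Y^*}^2+\alpha^{-1}\|r_p\|_{Y^*}^2\big)^{1/2},
$$

$$
\operatorname{err}(V,\mu):=\|u-u_V\|_U+\|y-y_V\|_Y+\|p-p_V\|_Y.
$$

**Algorithm 1 (Enrichment without optimal snapshots)**

1. Choose a finite dimensional space $Y_0\subseteq Y$, for instance $Y_0=\{0\}$.
2. **for** $k=0,1,2,\dots$ **do**
3. $\qquad$ Choose $\mu^k\in\mathcal P$ and solve $(\mathbb P_{Y_k})$ at $\mu^k$.
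4. $\qquad$ Solve (5) with $V=Y_k$ at $\mu^k$.
5. $\qquad$ $Y_{k+1}:=Y_k+\operatorname{span}\{\tilde y_{Y_k},\tilde p_{Y_k}\}$
6. **end for**

We write $\rho_k:=\rho(Y_k,\mu^k)$. The choice of parameters is called *greedy* if $\rho_k\ge\theta\sup_{\mu\in\mathcal P}\rho(Y_k,\mu)$ for all $k$ and a fixed $\theta>0$. For fixed $\alpha$, maximizing the estimator $\Delta_{uyp}$ of [1] is such a choice. If only a training set is searched, the results on greedy choices hold with that set in place of $\mathcal P$.

## 4 A posteriori error analysis

Let $L:=\alpha^{-1/2}$ and let $X:=Y\times Y$ carry the Hilbert product norm $\|\cdot\|$. We write $V^2:=V\times V$ and

$$
x:=(y,Lp),\qquad x_V:=(y_V,Lp_V),\qquad \tilde x_V:=(\tilde y_V,L\tilde p_V).
$$

Note that $\tilde x_Y=x$. We let $\iota$ act componentwise on $X$, where its singular values are at most $2^\nu c_\iota k^{-\nu}$. With $T(\mu):=\operatorname{diag}(A(\mu)^{-1},A(\mu)^{-*})$ we introduce the sets

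$$
\mathcal M:=\{x(\mu):\mu\in\mathcal P\},\qquad \mathcal K:=\{T(\mu)\iota^*g:\ \mu\in\mathcal P,\ \|g\|_{H\times H}\le1\}.
$$

**Lemma 4.1** *There holds*

$$
\frac{\beta}{\gamma^2}\rho(V,\mu)\le\operatorname{dist}(\tilde x_V,V^2)\le\|\tilde x_V-x_V\|\le\frac1\beta\rho(V,\mu). \tag{6}
$$

*Proof.* We have $r_y=a(\tilde y_V-y_V,\cdot)$ and $r_p=a(\cdot,\tilde p_V-p_V)$. Hence $\rho/\gamma\le\|\tilde x_V-x_V\|\le\rho/\beta$, as in [1, Lemma 4.1]. The functions $y_V$ and $p_V$ are the Galerkin approximations of $\tilde y_V$ and $\tilde p_V$. Céa's lemma therefore gives $\|\tilde x_V-x_V\|\le(\gamma/\beta)\operatorname{dist}(\tilde x_V,V^2)$. ∎

The next lemma refines the proof of [1, Theorem 4.2]. It describes both the direction and the size of the change in $\tilde x_V$ when the space is enlarged.

**Lemma 4.2** *Let $V\subseteq W\subseteq Y$ be closed subspaces, let $\mu\in\mathcal P$, and set*

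$$
E:=\big(\alpha\|u_W-u_V\|_U^2+\|y_W-y_V\|_0^2\big)^{1/2}.
$$

*There is $h\in\mathcal K$, with $h=0$ if $E=0$, such that*

$$
\tilde x_W-\tilde x_V=LE\,h,\qquad E\le\frac\gamma\beta\,\rho(V,\mu)\operatorname{dist}(h,V^2). \tag{7}
$$

*If $W=Y$, then also*

$$
E\le\|\iota(\tilde x_V-x_V)\|. \tag{8}
$$

*Proof.* We write $\delta u:=u_W-u_V$, and likewise $\delta y$, $\delta p$, $\delta\tilde y$, $\delta\tilde p$. The proof has three parts.

*(I) The direction:* By (A1) and the Riesz theorem there are $g_1,g_2\in H$ with

$$
b(\delta u,\cdot)=(g_1,\iota\,\cdot)_H,\qquad(\delta y,\cdot)_0=(g_2,\iota\,\cdot)_H,\qquad \|g_1\|_H\le\|\delta u\|_U,\qquad\|g_2\|_H\le\|\delta y\|_0.
$$

From (5) we get $\tilde x_W-\tilde x_V=T\iota^*(g_1,Lg_2)$. Since $\|(g_1,Lg_2)\|\le LE$, the identity in (7) follows.

*(II) Monotonicity:* Define $e_y,e_p\in W$ by $a(e_y,w)=r_y(w)$ and $a(w,e_p)=r_p(w)$ for all $w\in W$, where the residuals belong to $V$. Then

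$$
a(\delta y-e_y,w)=b(\delta u,w),\qquad a(w,\delta p-e_p)=(\delta y,w)_0\qquad\forall\,w\in W.
$$

Testing with $\delta p-e_p$ and $\delta y-e_y$, respectively, gives $b(\delta u,\delta p-e_p)=(\delta y,\delta y-e_y)_0$. The variational inequalities for $u_V$ and $u_W$, each tested with the other control, add up to $\alpha\|\delta u\|_U^2\le-b(\delta u,\delta p)$. Therefore

$$
E^2\le(\delta y,e_y)_0-b(\delta u,e_p). \tag{9}
$$

By (A1) the right-hand side is at most $E\,\|\iota(e_y,Le_p)\|$. For $W=Y$ we have $(e_y,Le_p)=\tilde x_V-x_V$, which proves (8).

*(III) Duality:* By (5), the right-hand side of (9) equals $a(e_y,\delta\tilde p)-a(\delta\tilde y,e_p)$. The functionals $a(e_y,\cdot)$ and $a(\cdot,e_p)$ vanish on $V$. Moreover, $\beta\|e_y\|_Y\le\|r_y\|_{Y^*}$ and $\beta\|e_p\|_Y\le\|r_p\|_{Y^*}$. Consequently,

$$
\begin{aligned}
LE^2&\le\frac\gamma\beta\Big(\|r_y\|_{Y^*}\operatorname{dist}(L\,\delta\tilde p,V)+L\|r_p\|_{Y^*}\operatorname{dist}(\delta\tilde y,V)\Big)\\
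&\le\frac\gamma\beta\,\rho(V,\mu)\,LE\operatorname{dist}(h,V^2).
\end{aligned}
$$

This is the inequality in (7). ∎

**Corollary 4.3** *For $V\subseteq W$ there holds $\rho(W,\mu)\le C(1+L)\rho(V,\mu)$. The quantities $\operatorname{err}(V,\mu)$ and $\rho(V,\mu)$ are equivalent, with constants that also depend on $\alpha$.*

The equivalence is that of [1, Theorem 4.2].

*Proof.* The set $\mathcal K$ is bounded, so (7) gives $E\le C\rho(V,\mu)$. With (6) we obtain

$$
\|\tilde x_W-x_V\|\le C(1+L)\rho(V,\mu).
$$

Since $x_V\in W^2$, the first claim follows from (6) for $W$. For $W=Y$, the same estimate and $\|u-u_V\|_U\le LE$ bound the error from above. The lower bound follows from $r_y=a(y-y_V,\cdot)-b(u-u_V,\cdot)$ and $r_p=a(\cdot,p-p_V)-(y-y_V,\cdot)_0$. ∎

## 5 Convergence analysis

For $w_1,\dots,w_m\in X$ let

$$
\operatorname{vol}(w_1,\dots,w_m):=\|w_1\wedge\dots\wedge w_m\|=\prod_{k=1}^m\operatorname{dist}\big(w_k,\operatorname{span}\{w_j:j<k\}\big).
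$$

This is the square root of the Gram determinant. It is subadditive in each argument. If the vectors are split into two groups, it is at most the product of the two volumes. Empty products and volumes equal one.

For a bounded set $\mathcal F\subset X$ we use the Kolmogorov widths and the volume numbers

$$
d_n(\mathcal F):=\inf_{\dim Z\le n}\ \sup_{w\in\mathcal F}\operatorname{dist}(w,Z),\qquad v_m(\mathcal F):=\sup_{w_1,\dots,w_m\in\mathcal F}\operatorname{vol}(w_1,\dots,w_m)^{1/m}.
$$

The set $\mathcal M$ is bounded by Corollary 4.3 with $V=\{0\}$.

**Lemma 5.1** *For all $m\ge1$ there holds*

$$
v_m(\mathcal F)\le\sqrt{2e}\,\Big(\prod_{i=1}^m d_{\lfloor i/2\rfloor}(\mathcal F)\Big)^{1/m},\qquad v_m(\mathcal K)\le Cm^{-\nu}. \tag{10}
$$

*Proof.* *(I) Volumes and widths:* Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of the map $\mathbb R^m\to X$ with columns $w_1,\dots,w_m\in\mathcal F$. The Eckart–Young theorem gives $\sum_{i>j}\sigma_i^2\le m\,d_j(\mathcal F)^2$. Hence $\sigma_i^2\le(2m/i)\,d_{\lfloor i/2\rfloor}(\mathcal F)^2$. The volume equals $\prod_i\sigma_i$, and $m^m/m!\le e^m$. This proves the first estimate. In particular,

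$$
d_n(\mathcal F)\le M(n+1)^{-s}\ \ \forall\,n\ge0\quad\Longrightarrow\quad v_m(\mathcal F)\le(2e)^{s+1/2}Mm^{-s}. \tag{11}
$$

*(II) The set $\mathcal K$:* We multiply $T$ by a function in $C_c^\infty(\mathcal O)$ that equals one on $\mathcal P$, and expand the product into a real Fourier series on a large cube. On $\mathcal P$ this gives

$$
T(\mu)=\sum_{j\ge1}\zeta_j(\mu)T_j,\qquad|\zeta_j|\le1,\qquad\sum_j j^{2\nu}\|T_j\|\le C.
$$

Given $n\ge0$, let $n_j:=\lfloor n/(2j^2)\rfloor$. Then $\sum_jn_j\le n$ and $n_j+1\ge(n+1)/(2j^2)$. Each $T_j\iota^*$ lies within $C\|T_j\|(n_j+1)^{-\nu}$ of an operator of rank at most $n_j$. Taking the sum of the ranges shows that $d_n(\mathcal K)\le C(n+1)^{-\nu}$. Now (11) applies. ∎

For a run of Algorithm 1 we write

$$
X_k:=Y_k^2,\qquad\tilde x_k:=\tilde x_{Y_k}(\mu^k),\qquad e_k:=\tilde x_k-x_{Y_k}(\mu^k).
$$

Both $\tilde x_k$ and $e_k$ lie in $X_{k+1}$. If $\rho_k>0$, we set $\eta_k:=\|\iota e_k\|/\|e_k\|$. These numbers are bounded by $c_\iota$. Under (A3) they are small on average.

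**Lemma 5.2** *Let (A3) hold and let $0\le\tau<\min(\nu,\frac12)$. For every set $I$ of $n\ge1$ indices with $\rho_k>0$ there holds*

$$
\prod_{k\in I}\eta_k\le(Cn^{-\tau})^n, \tag{12}
$$

*where $C$ also depends on $\tau$. For $\tau=0$, condition (A3) is not needed.*

*Proof.* The case $\tau=0$ is clear. Otherwise, consider the form $\mathbf a(v,w;\mu):=(T(\mu)^{-1}v,w)_X$, which satisfies (3) and (A3) on $X$. Let $G_k(\mu)$ be its Galerkin projection onto $X_k$. For $k\in I$ and $\mu\in\mathcal O$ set

$$
\psi_k(\mu):=\frac{e_k-G_k(\mu)e_k}{\|e_k\|}\in X_{k+1}.
$$

Galerkin orthogonality gives $\psi_k(\mu^k)=e_k/\|e_k\|$. Also $\psi_k(\mu)\ne0$, because $e_k\notin X_k$ by (6).

Fix $t_0>0$ such that the closed $t_0$-neighbourhood $\mathcal O'$ of $\mathcal P$ lies in $\mathcal O$. If $\Pi_k$ is the orthogonal projection onto $X_k$, then $G_k=(\Pi_kT^{-1}|_{X_k})^{-1}\Pi_kT^{-1}$. By coercivity, $\psi_k$ and each of its derivatives are therefore bounded on $\mathcal O'$, independently of $k$. Let $\Lambda_n:=\sum_{i\le n}i^{-2\nu}$.

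*(I) An estimate for fixed $\mu\in\mathcal O'$:* The symmetric part $\langle\cdot,\cdot\rangle$ of $\mathbf a(\cdot,\cdot;\mu)$ is an equivalent inner product on $X$. Let $w_k$ be $\psi_k(\mu)$, normalized with respect to it. For $j<k$ we have $w_j\in X_k$, so $\mathbf a(w_k,w_j;\mu)=0$. Thus the matrix $(\mathbf a(w_k,w_j;\mu))_{j,k\in I}$ is triangular with unit diagonal.

Write this matrix as $\Gamma+\Sigma$, with $\Gamma$ symmetric and $\Sigma$ skew-symmetric. Then $\Gamma$ is the Gram matrix of the linearly independent vectors $w_k$, and

$$
1=\det\Gamma\,\det(\mathrm{Id}+\Sigma'),\qquad\Sigma':=\Gamma^{-1/2}\Sigma\,\Gamma^{-1/2}.
$$

The matrix $\Sigma'$ represents the skew part of $\mathbf a$ in a $\langle\cdot,\cdot\rangle$-orthonormal basis of the span of the $w_k$. On a subspace of codimension at most $i$ we have $\|\iota w\|\le C(i+1)^{-\nu}\|w\|$. By (A3), the compression of $\Sigma'$ to this subspace has norm at most $C(i+1)^{-\nu}$. It differs from $\Sigma'$ by a matrix of rank at most $2i$. Hence $s_i(\Sigma')\le Ci^{-\nu}$ for all $i\ge1$.

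The eigenvalues $\lambda_i$ of $\Gamma$ sum to $n$. It follows that

$$
\sum_i(\lambda_i-1-\log\lambda_i)=-\log\det\Gamma=\frac12\sum_i\log\big(1+s_i(\Sigma')^2\big)\le C\Lambda_n.
$$

The terms on the left are non-negative, and $\lambda\le2+2(\lambda-1-\log\lambda)$ for all $\lambda>0$. The singular value decomposition provides $\langle\cdot,\cdot\rangle$-orthonormal vectors $o_i$ with $\sum_k\|\iota w_k\|^2=\sum_i\lambda_i\|\iota o_i\|^2$. Ky Fan's maximum principle gives $\sum_i\|\iota o_i\|^2\le C\Lambda_n$. Since the $\psi_k$ are bounded, we conclude that

$$
\sum_{k\in I}\|\iota\psi_k(\mu)\|^2\le C\sum_i\|\iota o_i\|^2+C\sum_i(\lambda_i-1-\log\lambda_i)\le C\Lambda_n. \tag{13}
$$

*(II) Varying parameters:* Let $\ell\in\mathbb N$ and $0<t\le t_0$. On the ball of radius $t$ around $\mu^k$, the function $\iota\psi_k$ differs from its Taylor polynomial of degree $\ell-1$ by at most $C_\ell t^\ell$. The inverse inequality for polynomials on this ball yields

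$$
\eta_k^2=\|\iota\psi_k(\mu^k)\|^2\le C_\ell\Big(t^{-P}\int_{\mathcal O'}\|\iota\psi_k(\mu)\|^2\,d\mu+t^{2\ell}\Big).
$$

We sum over $k\in I$, use (13), and take $t=t_0n^{-1/(2\ell)}$. This gives

$$
\frac1n\sum_{k\in I}\eta_k^2\le C_\ell\,n^{P/(2\ell)}\frac{\Lambda_n}{n}\le C_\ell\,n^{P/(2\ell)-\min(2\nu,1)}\log(n+1).
$$

For $\ell$ large enough the right-hand side is at most $Cn^{-2\tau}$. The inequality of arithmetic and geometric means gives (12). ∎

We come to the main result. It makes no assumption on how the parameters are chosen.

**Theorem 5.3** *Let (A1) and (A2) hold and set $\vartheta:=\nu$. If (A3) holds as well, $\vartheta$ may be any number with*

$$
\nu\le\vartheta<\nu+\min(\nu,\tfrac12).
$$

*There is a constant $C_0$, which also depends on $\vartheta$, with the following property. If*

$$
\omega_N:=C_0\,\alpha^{-1/2}N^{-\vartheta}<1,
$$

*then every run of Algorithm 1 satisfies*

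$$
\min_{0\le k<N}\rho_k\le C_0\max_{1\le m\le N}v_m(\mathcal M)\,\omega_N^{N/m-1}. \tag{14}
$$

*Proof.* We may assume that $\rho_k>0$ for all $k<N$. We estimate $D:=\operatorname{vol}(\tilde x_0,\dots,\tilde x_{N-1})$ from both sides.

*(I) A lower bound for $D$:* For $j<k$ we have $\tilde x_j\in X_k$. Thus (6) gives

$$
D\ge\prod_{k<N}\operatorname{dist}(\tilde x_k,X_k)\ge\Big(\frac{\beta}{\gamma^2}\Big)^N\prod_{k<N}\rho_k.
$$

*(II) An upper bound for $D$:* Lemma 4.2 with $V=Y_k$ and $W=Y$, together with (6), shows that

$$
\tilde x_k=x(\mu^k)-LE_kh_k,\qquad h_k\in\mathcal K,\qquad E_k\le\beta^{-1}\eta_k\rho_k.
$$

We expand the exterior product of the $\tilde x_k$ into $2^N$ terms and consider one of largest norm. Let $I$ be the set of indices at which it contains $h_k$, and put $n:=|I|$ and $m:=N-n$. Then

$$
D\le2^N\operatorname{vol}\big(x(\mu^k):k\notin I\big)\,\operatorname{vol}(h_k:k\in I)\prod_{k\in I}\frac{L\eta_k\rho_k}{\beta}.
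$$

We apply (10), and (12) with $\tau=\vartheta-\nu$. Reading factors with exponent zero as one, we obtain

$$
D\le C^N\,v_m(\mathcal M)^m\,(Ln^{-\vartheta})^n\prod_{k\in I}\rho_k.
$$

*(III) Comparison:* The factors $\rho_k$ with $k\in I$ cancel. Since $(N/n)^n\le e^N$, there is a constant $C_0$ with

$$
\prod_{k\notin I}\rho_k\le C_0^N\,v_m(\mathcal M)^m(LN^{-\vartheta})^n=\big(C_0v_m(\mathcal M)\big)^m\,\omega_N^{N-m}.
$$

For $m=0$ this would read $1\le\omega_N^N$, which is excluded. Hence $m\ge1$, and taking the $m$-th root proves (14). ∎

**Remark 1** The term $m=N$ in (14) is, up to a constant, the bound which the volume argument gives for exact snapshots, compare [11]. The other terms describe the price of not solving $(\mathbb P)$. For distributed control under (A3), the upper limit for $\vartheta$ is $\frac32$, $1$ and $\frac23$ for $d=1,2,3$. Section 6 shows that none of these limits can be raised.

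**Corollary 5.4** *Under the hypotheses of Theorem 5.3, let $s>0$.*

*(i) Suppose that $d_n(\mathcal M)\le M(n+1)^{-s}$ for all $n\ge0$. Then every run satisfies*

$$
\min_{k<N}\rho_k\le C_sMN^{-s}\qquad\text{for all }N\ge C_s\,\alpha^{-1/(2\vartheta)},
$$

*with $C_s$ independent of $\alpha$ and $U_{ad}$. For fixed $\alpha$ and a greedy choice of parameters,*

$$
\sup_{\mu\in\mathcal P}\operatorname{err}(Y_N,\mu)=O(N^{-s}).
$$

*(ii) Suppose that $d_n(\mathcal M)\le Me^{-cn^s}$ for all $n\ge0$, with $c>0$. For fixed $\alpha$ and a greedy choice of parameters there is $c'>0$ with*

$$
\sup_{\mu\in\mathcal P}\operatorname{err}(Y_N,\mu)=O\Big(\exp\big(-c'(N\log N)^{s/(1+s)}\big)\Big).
$$

*Proof.* For a greedy choice, Corollary 4.3 gives $\sup_\mu\operatorname{err}(Y_N,\mu)\le C_\alpha\theta^{-1}\min_{k<N}\rho_k$. It remains to evaluate (14).

In case (i), the condition on $N$ ensures $\omega_N\le e^{-s}$. With $t=N/m$ and $t\le e^{t-1}$ we get

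$$
m^{-s}\omega_N^{N/m-1}\le N^{-s}\,t^se^{-s(t-1)}\le N^{-s}.
$$

The claim follows from (11).

In case (ii), (10) gives $v_m(\mathcal M)\le M'e^{-c_1m^s}$ for some $M',c_1>0$. Let $m_*:=(N\log N)^{1/(1+s)}$. For large $N$ we have $m_*\le N/2$ and $\omega_N\le N^{-\vartheta/2}$. The terms of the maximum with $m\ge m_*$ are at most $M'e^{-c_1m_*^s}$. The others are at most

$$
M'\exp\Big(-\frac{\vartheta N\log N}{4m_*}\Big)=M'e^{-\vartheta m_*^s/4}.\qquad∎
$$

**Remark 2** Theorem 5.3 also covers use without a training set. Let parameters arrive in any order, and enrich at the current parameter until $\rho\le\varepsilon$. In case (i), the total number of enrichments is at most a constant times $(M/\varepsilon)^{1/s}+\alpha^{-1/(2\vartheta)}$, however many problems are solved.

For a single parameter we can compare consecutive steps. This gives the exponent $2\nu$ in every dimension, without (A3).

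**Theorem 5.5** *Let (3) and (A1) hold and let $\mu^k=\mu$ for all $k$. For every non-empty closed convex $U_{ad}$ and every initial space $Y_0$,*

$$
\rho_N\le\big(C\alpha^{-1/2}N^{-2\nu}\big)^N\rho_0\qquad\forall\,N\ge1,
$$

*where $C$ depends only on $\beta$, $\gamma$, $c_\iota$ and $\nu$.*

*Proof.* We take $\mathcal P=\{\mu\}$. Then $d_n(\mathcal K)\le\beta^{-1}2^\nu c_\iota(n+1)^{-\nu}$, so (11) gives $v_n(\mathcal K)\le Cn^{-\nu}$.

Lemma 4.2 with $V=Y_k$ and $W=Y_{k+1}$ gives $\tilde x_{k+1}-\tilde x_k=LE_kh_k$ with $h_k\in\mathcal K$. Since $\tilde x_k\in X_{k+1}$, (6) and (7) imply

$$
\rho_{k+1}\le\frac{\gamma^2}{\beta}LE_k\operatorname{dist}(h_k,X_{k+1})\le\frac{\gamma^3}{\beta^2}\,L\operatorname{dist}(h_k,X_k)^2\,\rho_k. \tag{15}
$$

Each $h_j$ is a multiple of $\tilde x_{j+1}-\tilde x_j\in X_{j+2}$. Hence $X_k$ contains $h_{k-2},h_{k-4},\dots$. We separate the even and the odd indices below $N$ and find

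$$
\prod_{k<N}\operatorname{dist}(h_k,X_k)\le\operatorname{vol}(h_0,h_2,\dots)\operatorname{vol}(h_1,h_3,\dots)\le(CN^{-\nu})^N.
$$

Multiplying the inequalities (15) completes the proof. ∎

For distributed control, $O(\alpha^{-d/4}+\log(1/\varepsilon))$ linear solves therefore reduce the residual by a factor $\varepsilon\le\frac12$. Neither semismoothness of the projection onto $U_{ad}$ nor a good initial guess is required.

## 6 Examples

The two examples of this section provide lower bounds. In both we take

$$
\Omega=\Omega_0=(0,\pi)^d,\qquad Y=H_0^1(\Omega),\qquad a(v,w)=(v,w)_Y=\int_\Omega\nabla v\cdot\nabla w\,dx,
$$

with $z=0$, $\mathcal P=[0,1]$ and $Y_0=\{0\}$. The operator $\iota$ is the embedding into $L^2(\Omega)$. Conditions (A1)–(A3) will hold with $\nu=1/d$ and fixed constants.

Let $\varphi_l$ be the $Y$-orthonormal eigenfunctions of $K:=(-\Delta)^{-1}$, with eigenvalues $t_1\ge t_2\ge\dots$. Weyl's law states that $t_l=(c_d+o(1))\,l^{-2/d}$. For $d=1$ we have $t_l=l^{-2}$.

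**Example 1 (Sharpness of the rates)** Let $U_{ad}=U=L^2(\Omega)$ and $b(u,v)=(u,v)_0$. Choose disjoint finite index sets $B_j$ such that the eigenvalues $t_l$, $l\in B_j$, are at most $\sqrt\alpha$ and have mutual distances at least $\Delta_j>0$. For numbers $0<\delta_j\le1$ set

$$
g_j:=\delta_j|B_j|^{-1/2}\sum_{l\in B_j}\varphi_l,\qquad f(v;\mu):=\sum_j\chi_j(\mu)(g_j,v)_Y.
$$

Here the $\chi_j:\mathcal P\to[0,1]$ are bump functions with disjoint supports and maximum one. We say that step $k$ is *spent on $j$* if $\chi_j(\mu^k)\ne0$.

We identify $(y,Lp)$ with $y+\mathrm iLp$. Since $u=-p/\alpha$, the optimality system on the support of $\chi_j$ becomes

$$
(\mathrm{Id}-\mathrm iLK)x=\chi_j(\mu)g_j.
$$

Thus $\mathcal M$ lies in a union of mutually orthogonal segments starting at zero, of lengths at most $\delta_j$.

We claim that if at most $n<|B_j|$ of the first $k$ steps are spent on $j$, then

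$$
\sup_\mu\rho(Y_k,\mu)\ge\delta_j|B_j|^{-1/2}\,n!\,\Big(\frac{\Delta_j}{\sqrt{8\alpha}}\Big)^n. \tag{16}
$$

The spaces $Z_j:=\operatorname{span}\{\varphi_l:l\in B_j\}$ are orthogonal in $Y$ and in $L^2(\Omega)$. Suppose that $V$ is the sum of the spaces $V\cap Z_j$. In a step spent on $j$, the reduced solution then lies in $Z_j$, and $\tilde x_V=\chi_j(\mu)g_j+\mathrm iLKx_V$. By induction, $Y_k$ is the sum of the spaces $Y_k\cap Z_j$, and

$$
Y_k\cap Z_j\subseteq\operatorname{span}\{g_j,Kg_j,\dots,K^{n-1}g_j\}.
$$

At a parameter with $\chi_j(\mu)=1$ we therefore have

$$
\rho(Y_k,\mu)=\|g_j-(\mathrm{Id}-\mathrm iLK)x_{Y_k}\|=\|Q(K)g_j\|\ge\delta_j|B_j|^{-1/2}\max_{l\in B_j}|Q(t_l)|,
$$

where $Q$ is a complex polynomial of degree at most $n$ with $Q(-\mathrm i\sqrt\alpha)=1$. Each $t_l$, $l\in B_j$, is within $\sqrt{2\alpha}$ of $-\mathrm i\sqrt\alpha$. Lagrange interpolation at $n+1$ of these points gives

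$$
1\le\max_{l\in B_j}|Q(t_l)|\sum_{i=0}^n\frac{(2\alpha)^{n/2}}{\Delta_j^n\,i!\,(n-i)!}=\max_{l\in B_j}|Q(t_l)|\,\frac{(8\alpha)^{n/2}}{\Delta_j^n\,n!}.
$$

This proves (16). We use it for two choices of the data.

*(a) The terms in (14).* Let $m,n\ge1$ and $N=m(n+1)$, and assume $t_{N+1}\le\sqrt\alpha$. For $j=1,\dots,m$ take

$$
\delta_j=1,\qquad B_j=\{N+j+im:0\le i\le n\}.
$$

We may choose $\Delta_j=cN^{-2/d}/(n+1)$, with $c>0$ depending only on $d$. For $d=1$ this holds for all $m$ and $n$. For $d=2,3$ it follows from Weyl's law once $m\ge m_0(n)$.

After fewer than $N$ steps, at most $n$ have been spent on some $j$. We insert $n!\ge(n+1)^ne^{-n}$ and $n+1\le2^n$ into (16). For every choice of parameters this gives

$$
\sup_\mu\rho(Y_k,\mu)\ge\big(c\,\alpha^{-1/2}N^{-2/d}\big)^{N/m-1}\qquad\forall\,k<N.
$$

On the other hand, $v_i(\mathcal M)\le1$ for $i\le m$ and $v_i(\mathcal M)=0$ for $i>m$. So the right-hand side of (14) is at most $C_0\omega_N^{N/m-1}$. Taking maximizing parameters, $\alpha=1$ and $m\to\infty$ shows that Theorem 5.3 is false for every $\vartheta>2/d$.

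For $d=1$, the case $m=1$ shows that Theorem 5.5 is sharp up to the value of $C$. The same holds for $d=2,3$ if the Dirichlet form is replaced by the equivalent inner product with the same eigenfunctions and $t_l=l^{-2/d}$.

*(b) Exponentially decaying widths.* Let $d=1$, $\alpha=1$ and $\delta_j=e^{-j^s}$. Let $B_1,B_2,\dots$ be consecutive blocks of positive integers with $|B_j|=\lceil j^s\rceil+1$. Then $d_n(\mathcal M)\le e^{-n^s}$, and we may take $\Delta_j=c\,j^{-3(1+s)}$.

For $N\ge3$ put $m:=\lceil(N\log N)^{1/(1+s)}\rceil$. There is $j$ with $m<j\le2m$ on which only $n\le N/m$ of the first $N$ steps are spent. Since $N/m\le m^s<|B_j|$, estimate (16) applies. With Corollary 4.3, and with constants depending on $s$, we obtain

$$
\sup_\mu\operatorname{err}(Y_N,\mu)\ge\exp\Big(-Cm^s-C\frac Nm\log m\Big)\ge\exp\big(-C'(N\log N)^{s/(1+s)}\big).
$$

This holds for one fixed problem, all $N\ge3$ and every choice of parameters. Hence Corollary 5.4(ii) is sharp up to the value of $c'$.

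**Example 2 (The exponent $3/2$ in one dimension)** Let $d=1$, $U_{ad}=U=\mathbb R$, $N\ge2$ and $\alpha=1/(4N^3)$. Choose a $Y$-orthonormal basis $w_0,\dots,w_{N-1}$ of $\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$ with $(w_k,\varphi_1)_Y=N^{-1/2}$ for all $k$. Let $y^*:=\frac12N^{-1/2}\varphi_1$.

We split $\mathcal P$ into $N$ intervals and pick $\mu^k$ from the interval with index $k$. On this interval we set

$$
f(v;\mu):=(w_k,v)_Y,\qquad b(u,v;\mu):=\frac uN\,(y^*-w_k,v)_Y.
$$

The function $y^*-w_k$ has $Y$-norm at most one and contains only frequencies up to $N$. Hence $|b(u,v;\mu)|\le|u|\,\|v\|_0$, and (A1) holds.

The control $u=N$ has the state $y^*$ and the adjoint state $Ky^*=y^*$. It is optimal, because

$$
\alpha N+\frac1N(y^*-w_k,y^*)_Y=\frac1{4N^2}-\frac1{4N^2}=0.
$$

Thus $\mathcal M$ consists of the single point $(y^*,Ly^*)$, whose norm is at most $2N$.

Suppose that $Y_k=\operatorname{span}\{w_j:j<k\}$. Then $f(\cdot;\mu^k)$ vanishes on $Y_k$, so the reduced solution is zero. Consequently $\tilde y_{Y_k}=w_k$, $\tilde p_{Y_k}=0$ and $\rho_k=1$. By induction this holds for all $k<N$.

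If Theorem 5.3 were true for some $\vartheta>\frac32$, we would obtain for large $N$

$$
1\le2C_0N\big(2C_0N^{3/2-\vartheta}\big)^{N-1},
$$

which is impossible. For $d=1$, changing the parameter between steps thus lowers the best exponent from $2$ in Theorem 5.5 to the limit $\frac32$ in Theorem 5.3.

## 7 Conclusions

Under (A1) and (A2), a variationally discretized reduced model can be built without solving the high-dimensional control problem. Two linear solves per step retain every algebraic rate of the Kolmogorov widths, for any closed convex set of admissible controls. For exponentially decaying widths there is a loss, and we have determined its order. For a single parameter the same procedure is a globally superlinearly convergent solver.

Two questions about Theorem 5.3 remain open. We have not decided whether the limiting value of $\vartheta$ is itself admissible. Also, Example 2 uses a prescribed order of parameters, so a greedy choice might allow an exponent above $\frac32$ for $d=1$.
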